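# A one-twelfth law for average retrograde amnesia in generalization-optimized linear networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hippocampal damage often erases recent memories and spares remote ones. Models that train neocortex to generalize reproduce this gradient, but they also make neocortex learn slowly. Here we ask how large a gradient the goal of generalization can produce by itself. We study a linear student that retains its data and minimizes squared generalization error at every moment. On a scale from 0 (untrained) to 1 (perfect), its mean score for a past experience never exceeds its score for the fresh experience by more than 1/12. The bound holds at every network size and for any fixed or changing teacher, provided that input statistics are fixed and the predictable signal does not grow. The constant is exact. The mean is taken over the environments for which the student is optimized, and large gradients can survive within a subset of them. For a fixed Gaussian teacher with finitely many possible levels of predictability, we derive the amnesia curve of a student with $N\to\infty$ weights. Memories of unexpectedly predictable relationships transfer after order $\sqrt N$ examples, long before the student generalizes, and partly revert after order $N$ examples.

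## INTRODUCTION

The age of a memory helps determine whether it survives brain injury. Ribot observed that recent memories are the most vulnerable [1], and temporally graded retrograde amnesia has since become central evidence for systems consolidation, although its prevalence and cause remain disputed [2,3].

Complementary learning systems theory attributes the gradient to slow neocortical learning from hippocampal replay [4]. Sun et al. [5] gave this account a normative form. In their generalization-optimized complementary learning systems (Go-CLS) theory, a neocortical *student* learns an environmental *teacher* from experiences held in a hippocampal *notebook*. Replay stops when it would harm generalization. Notebook lesions then produce graded amnesia for predictable experiences and flat amnesia for unpredictable ones.

However, that model optimizes the endpoint of consolidation, while a small learning rate sets the approach to it. All experiences also arrive in one batch from a fixed teacher. These choices leave open whether a student that generalized optimally throughout life would obey Ribot's law. It might, because later experience can corroborate an old memory, and a changing environment can increase a memory's relevance.

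Here we answer this question for linear students under squared error. With fixed input statistics, retained data and a predictable signal that does not grow, the mean gradient is at most 1/12, and this value is attained. We then show that a Gaussian teacher of unknown predictability yields large gradients for the relationships that turn out to be predictable.

## RESULTS

### Formalizing retrograde amnesia in an optimal student

The student maps an input $x\in\mathbb R^N$, which may consist of fixed nonlinear features, to the prediction $wx$. The teacher may be noisy, nonlinear, partially observed and changing. We write $\bar w_t$ for its best linear approximation at time $t$, and set

$$\Sigma=E[xx^T],\qquad k(t,t')=E[\bar w_t\Sigma\bar w_{t'}^T].$$

A memory $(x,y)$ is formed at time 0, with $Ey^2=1$. Its *predictability* is $s=k(0,0)$, which equals $\mathrm{SNR}/(1+\mathrm{SNR})$ for a noisy linear teacher. A lesion at time $t$ leaves only the student's weights $w_t$. Following [5], we score the surviving memory by

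$$R(t)=1-E(y-w_tx)^2. \tag{1}$$

The *gradient* is $R(t)-R(0)$. We write $R^*$ for the score of the optimal student, which minimizes generalization error at each time given everything observed so far (Methods). Expectations include the random choice of environment.

We consider two objectives.

**Present setting.** The student predicts the current teacher. We assume $k(t,t)\le k(0,0)$ for $t\ge0$ and place no other restriction on how the teacher changes.

**Discounted setting.** The student predicts the teacher after an independent random delay $T$, whose density is positive on $[0,\infty)$ with nonincreasing hazard rate. This covers exponential discounting and discounting by $(1+\gamma T)^{-p}$ with $p>1$. We assume that $k(t,t')=k(t-t')$ is continuous and nonincreasing in $|t-t'|$.

### Fixed and mean-reverting teachers produce no gradient

For a fixed teacher, $R^*$ never increases (Supplementary Material 2). The student's error on a memory is its current estimate of the noise in that memory. Further experience exposes more of this noise, so the memory fits worse on average.

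In the present setting, $R^*(t)\le R^*(0)$ also holds whenever the expected future rule is a shrunken copy of the expected current rule. Ornstein–Uhlenbeck drift and random resets to a zero-mean prior both have this property. A positive mean gradient therefore needs a different kind of change.

### A one-twelfth law for changing environments

Such changes exist, but their effect is uniformly small (Supplementary Material 3).

**Theorem 1.** *In either setting, an optimal student that retains its data satisfies*

$$R^*(t)\le R^*(0)+\frac1{12}\qquad\text{for all }t\ge0. \tag{2}$$

The theorem requires no Gaussian assumption, no large-network limit and no particular schedule of experience. We can also find the largest gradient for each degree of predictability and each amount of change (Supplementary Material 4).

**Theorem 2.** *In the present setting with retained data, suppose that $k(0,0)=k(t,t)=s\in(0,1)$ and $k(0,t)=sc$ with $|c|<1$. Then $R^*(t)-R^*(0)\le G(s,c)$, where*

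$$G(s,c)=\frac s2\left[s(1-c^2)+\sqrt{s^2(1-c^2)^2+4(1-s)(1-c^2)}\right]-2s(1-c). \tag{3}$$

*For every such $s$ and $c$, a rotating Gaussian teacher attains equality. It does so at every $N$ for inputs uniform on the unit sphere, and as $N\to\infty$ for Gaussian inputs. In particular, $G(11/18,\,10/11)=1/12$, so the constant in Theorem 1 cannot be lowered.*

The extremal case has a simple interpretation. The memory's output is $y=g+h+\epsilon$, where $g$ comes from a component of the rule learned long ago, $h$ from an unknown component, and $\epsilon$ from noise. Their variances are $8/15$, $7/90$ and $7/18$. The fresh student attributes one sixth of its surprise, $y-g$, to $h$. The teacher then rotates until its response to the same input is $\frac34g+2h$. The optimal prediction now contains one third of the surprise, at the price of a quarter of $g$. The memory error falls from $35/108$ to $26/108$. The memory improves because the student extrapolates a trend that the memory helped to reveal.

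The effect has a limited range. The maximal gradient $G$ is positive for small changes, but it is never positive once $c\le3/5$. It is also at most $1-s$, so it vanishes for perfectly predictable teachers. These are the teachers with the steepest gradients in [5], which shows that those gradients come from the learning rate.

### The law constrains students that are not optimal

Real learners have limited replay and cannot be expected to reach the global optimum. The proof of Theorem 1 needs much less. Define a *replay update* on the memory as the Hebbian weight change

$$\Delta w=(\eta_1y+\eta_2w_tx+\eta_3w_0x)\,x^T\Sigma^{-1}, \tag{4}$$

with constant coefficients $\eta_i$. For isotropic inputs, this includes a step of error-corrective learning. Let $\Gamma_t$ be the largest reduction in generalization error available from one such update at time $t$.

**Theorem 3.** *In either setting, suppose that $x^T\Sigma^{-1}x\le L$. Every student with square-integrable weights satisfies*

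$$\sqrt{L\Gamma_0}+\sqrt{L\Gamma_t}\;\ge\;\sqrt{1-R(0)}-\sqrt{1-R(t)+\tfrac1{12}}. \tag{5}$$

*If updates cannot use the original prediction ($\eta_3=0$), the same inequality holds with $1/4$ in place of $1/12$.*

Thus any student with a gradient above 1/12 could have generalized better with a single additional update (Supplementary Material 5). For inputs uniform on the unit sphere, $L=N$. A score that rises from 0.1 to 0.9 then implies a forgone improvement of at least $0.06/N$. For comparison, the first example improves the optimal online student of [5] by about $s^2/N$.

The constant 1/4 is also the exact limit for an optimal student that keeps the memory but may lose other data (Supplementary Material 3.4).

### Unknown predictability restores graded amnesia

These results concern averages over everything that the student does not know. An experimenter instead chooses a particular task, and may know something about it that the student has yet to learn. Go-CLS suggests a natural candidate: the predictability of the task.

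We therefore take the teacher of [5], with $\bar w\sim\mathcal N(0,sI)$, inputs $\mathcal N(0,I/N)$ and Gaussian noise of variance $1-s$. We draw $s$ from a prior $\pi$ with finite support in $[0,1)$ and mean $\bar s$. The student knows $\pi$ but not $s$. Let $R_s(P)$ be its optimal-weight score for the first example after $P$ independent examples, conditional on $s$ (Supplementary Material 6).

**Theorem 4.** *Let $N\to\infty$ and let $s$ be in the support of $\pi$.*

*(i) If $P^2/(2N)\to\tau\in[0,\infty)$, then*

$$R_s(P)\to1-E\left[\big(1-m_\tau(s\tau+\sqrt\tau Z)\big)^2\right],\qquad m_\tau(z)=\frac{\sum_r\pi(r)\,r\,e^{rz-r^2\tau/2}}{\sum_r\pi(r)\,e^{rz-r^2\tau/2}}, \tag{6}$$

*where $Z$ is standard normal.*

*(ii) If $P^2/N\to\infty$ and $P/N\to\alpha\in[0,\infty)$, then*

$$R_s(P)\to1-\frac{(1-s)^2}{e_\alpha},\qquad e_\alpha=\frac{1-\alpha s+\sqrt{(1-\alpha s)^2+4\alpha s(1-s)}}2. \tag{7}$$

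The curve has three phases:

1. It starts at $1-(1-\bar s)^2$, whatever the true predictability.
2. Over order $\sqrt N$ examples, it moves to the plateau $1-(1-s)^2$. This is a rise exactly when $s>\bar s$.
3. Over order $N$ examples, it falls toward $s$ as the student separates the rule from the noise.

Evidence about predictability comes from *pairs* of examples, which explains why the second phase runs on the clock $P^2/N$. Generalization is negligible during this phase, because no student can lower its error by more than $sP/N$.

Suppose that a small fraction $p$ of relationships have predictability $s_1$ and the rest have none. The limiting score for unpredictable relationships stays below $2p/(1-p)$. The score for predictable ones rises from at most $2p$ to $1-(1-s_1)^2$, with the transition centered at

$$P=\frac2{s_1}\sqrt{N\log\frac{1-p}p}. \tag{8}$$

This recovers the graded and flat curves of Go-CLS without slow learning, and the rise can be arbitrarily close to 1. The average over relationships still never increases, because small losses among the many offset large gains among the few.

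## DISCUSSION

Our results separate two explanations of graded amnesia that coincide in existing models. A large gradient can reflect a student that leaves available improvements in generalization unused. It can also reflect a task that differs from the student's expectations. In the settings studied here, an optimal student with calibrated expectations and retained data produces a gradient of at most 1/12.

The closest mathematical work concerns the training error required for optimal prediction. Cheng, Duchi and Kuditipudi [6] showed that memorization can be necessary. Cheng and Barber [7] bounded the Bayes training error for general priors and converted departures from it into excess prediction error. We borrow their use of root errors in Theorem 3. Both papers treat one dataset from a fixed teacher. Our fixed-teacher observation is a direct application of the martingale property of conditional expectations [8]. Optimal tracking of changing rules has a long history [9,10], but we know of no earlier sharp bound on how much the fit to a past example can improve.

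The $\sqrt N$ sample size for estimating predictability is known, as is the quadratic statistic that achieves it [11–13]. Theorem 4 adds the amnesia curve that results when an optimal student acts on this evidence. It is related in spirit to recall-gated consolidation, which delays long-term storage until a memory appears reliable [14]. Accounts based on compressing learned representations [15] lie outside our framework, because we hold the features fixed.

The theory has other limits. It uses squared error and a linear readout. It compares a delayed lesion with an immediate one, and it does not bound the difference between two arbitrary delays. The improvement forgone on one memory is of order $1/N$, so a brain could tolerate a few unconsolidated memories at little cost. The discounted setting also needs its restriction on $k$, since periodic teachers can exceed the bound (Supplementary Material 4.3).

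Theorem 4 suggests experiments that could distinguish inference about predictability from slow plasticity. Transfer should follow the number of related experiences, even when elapsed time is held constant. Pretraining that reveals a task's predictability, but not its rule, should flatten the gradient without lowering the plateau. Transfer should precede generalization, and tasks that are less predictable than expected should show a reversed gradient.

## METHODS

**Teacher.** An environment is a random, jointly measurable family $\Theta=(\Theta_t)_{t\in\mathbb R}$ of distributions over input-output pairs. All share one nonrandom input distribution with invertible $\Sigma$. The mean square output is bounded over time. The row vector $\bar w_t$ minimizes squared error under $\Theta_t$.

**Notebook.** Conditional on $\Theta$, the memory $(x,y)$ is a draw from $\Theta_0$. Thus it is not selected for its content and does not alter the environment. The information available at time $t\ge0$ is a $\sigma$-field $\mathcal F_t$ that contains the memory. Retaining data means that $\mathcal F_t$ increases with $t$. The information is otherwise arbitrary.

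**Student.** Given $\Theta$, a test pair is drawn from $\Theta_{t+T}$ independently of the student, with $T=0$ in the present setting. Let $u_t$ be the average of $\bar w_{t+T}$ over $T$. The generalization error of $w$ is a constant plus

$$E[(w-u_t)\Sigma(w-u_t)^T].$$

The unique optimal weights are therefore $w_t^*=E[u_t\mid\mathcal F_t]$.

---

# Supplementary Material

## 1 Memory scores as projections

We regard scalar random variables as vectors, with inner product $\langle f,f'\rangle=E[ff']$. Fix $t$ and define

$$a=u_0x,\qquad b=u_tx,\qquad d=b-a,\qquad \epsilon=y-a.$$

Let $\Pi_0$ and $\Pi_1$ denote conditional expectation given $\mathcal F_0$ and $\mathcal F_t$. These are orthogonal projections, and both fix $y$. Because $x$ is known at both times, $w_0^*x=\Pi_0a$ and $w_t^*x=\Pi_1b$. Hence

$$R^*(t)-R^*(0)=\|y-\Pi_0a\|^2-\|y-\Pi_1b\|^2. \tag{S1}$$

Conditioning on $\Theta$ and using the normal equations for $\bar w_0$ gives

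$$\langle\bar w_tx,\bar w_{t'}x\rangle=k(t,t'),\qquad\langle y,\bar w_tx\rangle=k(0,t). \tag{S2}$$

## 2 Fixed and mean-reverting teachers

For a fixed teacher, $y-w_t^*x=E[\epsilon\mid\mathcal F_t]$. Projections onto increasing subspaces have nondecreasing norms, so $R^*$ is nonincreasing.

Next take the present setting and suppose that $E[\bar w_t\mid\mathcal F_0]=c\,E[\bar w_0\mid\mathcal F_0]$ with $0\le c\le1$. Put $\hat a=\Pi_0a$. Applying $\Pi_0$ to $y-\Pi_1b$ gives

$$\|y-\Pi_1b\|^2\ge\|y-c\hat a\|^2\ge\|y-\hat a\|^2+2(1-c)\langle y-\hat a,\hat a\rangle.$$

By (S2), $\langle y-\hat a,\hat a\rangle=\|a\|^2-\|\hat a\|^2\ge0$. Thus $R^*(t)\le R^*(0)$.

## 3 The one-twelfth law

### 3.1 An inequality for projections

**Lemma.** *In a real Hilbert space, let $\|y\|=1$ and $\epsilon=y-a$, and suppose that*

$$\|b\|\le\|a\|,\qquad\langle\epsilon,a\rangle\ge0,\qquad\langle\epsilon,b\rangle\le\langle\epsilon,a\rangle. \tag{S3}$$

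*Let $\Pi_0,\Pi_1$ be orthogonal projections whose ranges $H_0,H_1$ contain $y$. Then $\|y-\Pi_0a\|^2-\|y-\Pi_1b\|^2$ is at most $1/4$. If $H_0\subseteq H_1$, it is at most $1/12$.*

*Proof.* Suppose first that $H_0\subseteq H_1$. Since $y-\Pi_ia=\Pi_i\epsilon$, we have $\|y-\Pi_0a\|\le\|y-\Pi_1a\|$. It therefore suffices to bound

$$\Delta=\|y-\Pi_1a\|^2-\|y-\Pi_1b\|^2=\langle\Pi_1d,\,2y-a-b\rangle=\langle d,y\rangle+\langle\Pi_1d,\,\epsilon-b\rangle, \tag{S4}$$

where $d=b-a$. Write $\Pi_1=(I+U)/2$, where the reflection $U$ preserves norms. Using $y=a+\epsilon$ and $a-\frac12b=\frac14(a+b)-\frac34d$, we obtain

$$\Delta=\tfrac14(\|b\|^2-\|a\|^2)+\tfrac32\langle\epsilon,d\rangle+\tfrac12\langle Ud,\epsilon-b\rangle-\tfrac34\|d\|^2.$$

The last two terms equal $\frac1{12}\|\epsilon-b\|^2-\frac1{12}\|\epsilon-b-3Ud\|^2$. Also, $\|a+\epsilon\|=1$ implies

$$\|\epsilon-b\|^2=1+\|b\|^2-\|a\|^2-4\langle\epsilon,a\rangle-2\langle\epsilon,d\rangle.$$

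Combining these expressions gives the identity

$$\Delta=\tfrac1{12}-\tfrac13(\|a\|^2-\|b\|^2)-\tfrac13\langle\epsilon,a\rangle+\tfrac43\langle\epsilon,d\rangle-\tfrac1{12}\|\epsilon-b-3Ud\|^2. \tag{S5}$$

By (S3), every term after the first is nonpositive.

Without nesting, put $r=\langle y,a\rangle$. Condition (S3) gives $\|a\|^2\le r\le\|a\|$, so $r\le1$. It also gives

$$\langle y,b\rangle=\langle a,b\rangle+\langle\epsilon,b\rangle\le\|a\|^2+\langle\epsilon,a\rangle=r.$$

Therefore

$$\|y-\Pi_0a\|^2\le\|\epsilon\|^2=1-2r+\|a\|^2\le1-r,$$

$$\|y-\Pi_1b\|\ge\langle y,y-\Pi_1b\rangle=1-\langle y,b\rangle\ge1-r.$$

The difference of squared errors is at most $(1-r)-(1-r)^2\le1/4$. ∎

Theorem 1 follows from (S1) once we verify (S3) in each setting.

### 3.2 Present setting

Equation (S2) gives $\langle\epsilon,a\rangle=\langle\epsilon,b\rangle=0$. It also gives $\|b\|^2=k(t,t)\le k(0,0)=\|a\|^2$.

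### 3.3 Discounted setting

Let $T,T'$ be independent delays. By (S2), $\|a\|^2=\|b\|^2=Ek(T-T')$, and

$$F(t):=\langle\epsilon,u_tx\rangle=Ek(t+T)-Ek(t+T-T').$$

We must show that $F(0)\ge0$ and $F(t)\le F(0)$.

The function $k$ is bounded, even, continuous and nonincreasing on $[0,\infty)$. It is therefore a constant plus a nonnegative mixture of indicators of intervals $[-\ell,\ell]$. Constants cancel from $F$, so it suffices to treat

$$F_\ell(t)=\Pr(t+T\le\ell)-\Pr(|t+T-T'|\le\ell).$$

For $r\ge0$, define

$$V(r)=\Pr(T>r),\qquad J(r)=\Pr(T-T'>r)=EV(r+T').$$

The nonincreasing hazard rate has two consequences.

- The density of $T$ is the hazard rate times $V$, so it is nonincreasing. Hence $V$ is convex, and $V(r)-J(r)=E[V(r)-V(r+T')]$ is nonincreasing.
- We have $V(r+r')\ge V(r)V(r')$. Hence $J(r)\ge V(r)\,EV(T')=V(r)/2$.

For $0\le t\le\ell$, the symmetry of $T-T'$ gives

$$F_\ell(t)=J(\ell+t)-(V-J)(\ell-t)\le J(\ell)-(V-J)(\ell)=F_\ell(0).$$

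Moreover, $F_\ell(0)=2J(\ell)-V(\ell)\ge0$. For $t>\ell$, the first probability in $F_\ell(t)$ vanishes, so $F_\ell(t)\le0\le F_\ell(0)$. This proves (S3) and completes the proof of Theorem 1.

### 3.4 Loss of other data

If $\mathcal F_t$ contains the memory but need not contain $\mathcal F_0$, the Lemma bounds the gradient by 1/4. To see that this is attained, take a fixed Gaussian teacher with $s=1/2$ and inputs uniform on the unit sphere. A student that initially knows the rule scores $1/2$. If it later retains only $(x,y)$, it predicts $y/2$ and scores $3/4$.

## 4 The largest gradient

### 4.1 Upper bound

Under the assumptions of Theorem 2, put $Q=I-\Pi_1$. Expanding the squares in (S4) and using $\|a\|=\|b\|$ gives

$$\Delta=-2s(1-c)+\|Qb\|^2-\|Qa\|^2.$$

Since $Qy=0$, we may replace $a$ and $b$ by their components orthogonal to $y$, namely $a'=a-sy$ and $b'=b-scy$. These satisfy

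$$\|a'\|^2=s(1-s),\qquad\|b'\|^2=s(1-sc^2),\qquad\langle a',b'\rangle=sc(1-s).$$

The operator $M=b'\otimes b'-a'\otimes a'$ has two nonzero eigenvalues. Their sum and product are

$$\|b'\|^2-\|a'\|^2=s^2(1-c^2),\qquad\langle a',b'\rangle^2-\|a'\|^2\|b'\|^2=-s^2(1-s)(1-c^2).$$

Exactly one eigenvalue is positive. Calling it $\lambda$, we have

$$\lambda^2=s^2(1-c^2)(\lambda+1-s). \tag{S6}$$

Then $\|Qb\|^2-\|Qa\|^2=\operatorname{tr}(QM)\le\lambda$, and so $\Delta\le\lambda-2s(1-c)=G(s,c)$.

### 4.2 A teacher that attains the bound

Let $\xi,\zeta$ be independent standard normal row vectors, and define

$$\bar w_t=\sqrt s\,[\xi\cos(\theta+t)+\zeta\sin(\theta+t)].$$

Add independent Gaussian output noise of variance $1-s$, and draw inputs uniformly from the unit sphere. Then $k(t,t')=s\cos(t-t')$, and we choose $t$ with $\cos t=c$. The student has learned $\xi$ from an unlimited supply of examples at time $-\theta$. Its only other information is the memory, so $\Pi_0=\Pi_1$.

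Given $x$, the variables $\xi x$, $\zeta x$ and $\epsilon$ are independent Gaussians. On their three-dimensional span, $\Pi_1$ is the projection onto the span of $\xi x$ and $y$.

Let $v$ be the eigenvector of $M$ with eigenvalue $\lambda$. The plane orthogonal to $v$ contains $y$. It also meets the plane spanned by $a$ and $b$ in a line, which is not parallel to $y$ because $s<1$. Varying $\theta$ over $(0,\pi]$ moves $\xi x$ through every direction in the plane of $a$ and $b$, without changing the inner products among $a$, $b$ and $y$. Choose $\theta$ to put $\xi x$ on that line. On the three-dimensional span, $Q$ then projects onto $v$. Thus $\operatorname{tr}(QM)=\lambda$, and equality holds.

For inputs $\mathcal N(0,I/N)$, the gradient conditional on $x$ is a continuous function of $|x|^2$, bounded in magnitude by a constant times $1+|x|^2$. Its expectation therefore converges to the same value as $N\to\infty$.

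At $s=11/18$ and $c=10/11$, equation (S6) gives $\lambda=7/36$. Hence $G=7/36-1/9=1/12$, which completes the proof of Theorem 2. The example in the main text has $\sin^2\theta=7/55$.

### 4.3 Range of the effect

Comparing $2s(1-c)$ with the positive root of (S6) shows that $G>0$ exactly when

$$4(1-c)<(1+c)\,[1+s(1-2c)].$$

This holds for $c$ near 1. It fails for $c\le1/2$, where the right side is at most $2(1+c)(1-c)$. It also fails for $1/2\le c\le3/5$, where the right side is at most $1+c$. Finally, $G\le1-s$, because $G$ is attained and $1-R^*(0)\le\|\epsilon\|^2=1-s$.

The rotating teacher also shows why the discounted setting restricts $k$. Let the student know both $\xi$ and $\zeta$, and let $T$ be exponential with rate $1/\sqrt3$. Then $u_t=\frac12\bar w_{t+\pi/3}$, so $R^*(t)=s\cos(t+\pi/3)-s/4$. The score rises by $s/2$ between $t=0$ and $t=5\pi/3$.

## 5 Arbitrary students

Write $\hat y_0=w_0x$ and $\hat y_t=w_tx$. In this section, let $\Pi_0$ and $\Pi_1$ project onto

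$$H_0=\operatorname{span}(y,\hat y_0),\qquad H_1=\operatorname{span}(y,\hat y_0,\hat y_t).$$

A replay update at time $t$ has the form $\Delta w=\delta\,x^T\Sigma^{-1}$ with $\delta\in H_1$. It changes the generalization error by

$$-2\langle\delta,b-\hat y_t\rangle+E[\delta^2\,x^T\Sigma^{-1}x].$$

Choose $\delta=D/L$, where $D=\Pi_1b-\hat y_t\in H_1$. Since $\langle D,b-\hat y_t\rangle=\|D\|^2$, the change is at most $-\|D\|^2/L$. The same argument applies at time 0. Therefore

$$\|\Pi_1b-\hat y_t\|\le\sqrt{L\Gamma_t},\qquad\|\Pi_0a-\hat y_0\|\le\sqrt{L\Gamma_0}.$$

Condition (S3) does not involve the student, so the Lemma applies. Together with the triangle inequality, it gives

$$\begin{aligned}\|y-\hat y_0\|&\le\sqrt{\|y-\Pi_1b\|^2+\tfrac1{12}}+\sqrt{L\Gamma_0}\\&\le\sqrt{\|y-\hat y_t\|^2+\tfrac1{12}}+\sqrt{L\Gamma_t}+\sqrt{L\Gamma_0}.\end{aligned}$$

This is (5). When $\eta_3=0$, take $H_1=\operatorname{span}(y,\hat y_t)$ and use the bound of 1/4 instead. This proves Theorem 3.

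## 6 Unknown predictability

### 6.1 The optimal student's residual

Collect the inputs in the $N\times P$ matrix $X$ and the outputs in the column vector $Y$. Put

$$A=X^TX-I,\qquad C_r=I+rA.$$

Given $X$ and $s$, we have $Y\sim\mathcal N(0,C_s)$. If $s$ were known to equal $r$, Gaussian conditioning would give the residual vector $(1-r)C_r^{-1}Y$. With posterior probabilities $\pi_P(r)$, the optimal residual is therefore $BY$, where

$$B=\sum_r\pi_P(r)(1-r)C_r^{-1}.$$

Because $C_r\succeq(1-r)I$, we have $0\preceq B\preceq I$. The examples are exchangeable, so

$$1-R_s(P)=E\big[\,|BY|^2/P\;\big|\;s\,\big]. \tag{S7}$$

Given $s$, the variable $|Y|^2/P$ has mean 1 and second moment at most 9. The quantity averaged in (S7) is thus uniformly integrable.

We need two facts about $A$.

First, the Gaussian singular value bound [16] states that, with probability at least $1-2e^{-z^2/2}$, the largest singular value of $X$ is at most $1+(\sqrt P+z)/\sqrt N$ and, if $P\le N$, the smallest is at least $1-(\sqrt P+z)/\sqrt N$. Hence $\|A\|\to0$ in probability if $P=o(N)$, and $\|A\|$ is bounded in probability if $P=O(N)$.

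Second, $E\operatorname{tr}A^2=P(P+1)/N$, and the ratio of $\operatorname{tr}A^2$ to its mean tends to 1 in probability when $P\to\infty$. Indeed, the diagonal entries contribute only $2P/N$ in expectation. Each squared off-diagonal entry has variance $O(N^{-2})$, and entries with disjoint indices are independent. Their sum therefore has variance $O(P^3/N^2)=o(P^4/N^2)$.

### 6.2 The early regime

Suppose that $P^2/(2N)\to\tau$, and let $\lambda_i$ be the eigenvalues of $A$. In probability,

$$\max_i|\lambda_i|\to0,\qquad\sum_i\lambda_i^2\to2\tau,\qquad\sum_i|\lambda_i|^3\to0.$$

In the eigenbasis of $A$, write $Y_i=\sqrt{1+s\lambda_i}\,Z_i$, with independent standard normal $Z_i$. The log-likelihood of $r$ relative to $r=0$ is

$$\mathcal L(r)=\frac12\sum_i\left[\frac{r\lambda_i(1+s\lambda_i)}{1+r\lambda_i}Z_i^2-\log(1+r\lambda_i)\right].$$

Its conditional mean given $X$ is

$$\tfrac12\big(rs-\tfrac12r^2\big)\sum_i\lambda_i^2+O\Big(\sum_i|\lambda_i|^3\Big).$$

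Its fluctuating part is $rW$, where $W=\frac12\sum_i\lambda_i(Z_i^2-1)$, plus a term of conditional variance $O(\sum_i\lambda_i^4)$. Hence, simultaneously for the finitely many $r$,

$$\mathcal L(r)=r(s\tau+W)-\tfrac12r^2\tau+o_p(1).$$

For $\tau>0$, Lyapunov's central limit theorem gives $W\Rightarrow\mathcal N(0,\tau)$. For $\tau=0$, $W\to0$ in probability. The posterior mean $\hat s$ of $s$ thus converges in distribution to $m_\tau(s\tau+\sqrt\tau Z)$.

Since $\|A\|\to0$, we have $B=(1-\hat s)I+o_p(1)$ in operator norm. If $\tau>0$, then $|Y|^2/P\to1$ in probability, and uniform integrability in (S7) gives (6). If $\tau=0$, then $\hat s\to\bar s$, and (6) follows from uniform integrability and $E|Y|^2/P=1$.

### 6.3 The late regime

Suppose that $P^2/N\to\infty$ and $P/N\to\alpha$. Given $X$ and $s$, the statistic

$$\tilde s=\frac{Y^TAY-\operatorname{tr}A}{\operatorname{tr}A^2}$$

has mean $s$ and variance at most $2(1+\|A\|)^2/\operatorname{tr}A^2$, which tends to zero in probability.

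The support point $\hat r$ nearest to $\tilde s$ therefore equals $s$ with probability tending to 1. Since $E\pi_P(\hat r)=\Pr(\hat r=s)$, it follows that $\pi_P(s)\to1$ in probability. This remains true conditional on each $s$, because $\pi(s)>0$.

Now $\|B-(1-s)C_s^{-1}\|\le1-\pi_P(s)$, so (S7) gives

$$1-R_s(P)=(1-s)^2\,E\big[P^{-1}\operatorname{tr}C_s^{-1}\big]+o(1).$$

The normalized trace is bounded by $1/(1-s)$. If $s=0$ or $\alpha=0$, it tends to $1=1/e_\alpha$.

Otherwise we use the Marchenko–Pastur theorem [17]. For $\omega>0$, it states that $P^{-1}\operatorname{tr}(X^TX+\omega I)^{-1}$ converges in probability to the positive solution $q$ of

$$\frac1q=\omega+\frac1{1+\alpha q}.$$

Take $\omega=(1-s)/s$. Then $P^{-1}\operatorname{tr}C_s^{-1}\to q/s$, and $e=s/q$ satisfies

$$e^2-(1-\alpha s)e-\alpha s(1-s)=0.$$

The positive root is $e_\alpha$. This proves (7) and completes Theorem 4. The value $e_\alpha$ is the familiar optimal ridge error, Eq. (99) of the supplement to [5]. For $s>0$, it decreases from 1 to $1-s$ as $\alpha$ grows.

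### 6.4 Rare predictable relationships

Let $\pi(s_1)=p<1/2$ and $\pi(0)=1-p$. The function $m_\tau$ is the posterior mean of $s$ given an observation distributed as $\mathcal N(s\tau,\tau)$. It is nonnegative and has prior expectation $ps_1$, so

$$E[m_\tau\mid s=0]\le\frac{ps_1}{1-p}.$$

For $s=0$, the score in (6) is $E[2m_\tau-m_\tau^2\mid s=0]$, which is at most $2p/(1-p)$. The score in (7) is zero.

For $s=s_1$, the limiting posterior log odds are

$$\log\frac p{1-p}+\frac{s_1^2\tau}2+s_1\sqrt\tau Z.$$

Their median crosses zero at $\tau=2s_1^{-2}\log[(1-p)/p]$, which is (8).

Finally, given $s$, the component of $\bar w$ orthogonal to the $P$ inputs is independent of the data. For $P\le N$, every student therefore has generalization error at least $1-s+s(N-P)/N=1-sP/N$. Transfer at $P=O(\sqrt N)$ thus occurs while the improvement in generalization is at most $O(N^{-1/2})$.
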